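\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\C{\mathbb C}
\def\G{\mathsf G}\def\M{\mathsf M}\def\T{\mathcal T}\def\PP{\mathcal P}
\def\Im{\operatorname{Im}}\def\Re{\operatorname{Re}}
\def\Tr{\operatorname{Tr}}\def\sgn{\operatorname{sgn}}\def\e{\varepsilon}

\title[Local eigenvalue statistics of Toeplitz matrices]{Local eigenvalue statistics of Gaussian Hermitian Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T_n$ be the Hermitian Toeplitz matrix with independent standard complex Gaussian entries. We identify its spectrum at the scale of the mean spacing. Near an energy $E$, the eigenvalues of $T_n/\sqrt n$ and of its principal minor converge jointly to an alternating renewal process. The gaps are exponential with means $\xi$ and $1-\xi$, where $\xi=F(E)-EF'(E)/2$ and $F$ is the limiting spectral distribution function. The semi-Poisson law predicted by Bogomolny is the limit of this family at the centre of the spectrum. The convergence holds in measure in $E$, as $n\to\infty$ along a set of logarithmic density one.
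\end{abstract}

\maketitle

\section{Introduction and main results}

A linear eigenvalue statistic is a sum $\sum_i\phi(\lambda_i)$ over the eigenvalues of a matrix. For random Toeplitz matrices much is known when $\phi$ is a polynomial. The limiting spectral distribution was found by Bryc, Dembo and Jiang \cite{BDJ} and by Hammond and Miller \cite{HM}, and Sen and Vir\'ag \cite{SV} showed that it has a bounded density. Gaussian fluctuations were proved by Chatterjee \cite{C} and by Liu, Sun and Wang \cite{LSW}. Kiran Kumar, Maurya and Saha \cite{KMS} extended them to $TT^*$ for rectangular symmetric, non-symmetric and Hermitian Toeplitz matrices.

These fluctuations have order $\sqrt n$, as for independent points. The limit theorems do not say whether nearby eigenvalues are in fact independent. That question concerns the test functions $\phi(x)=f(n(x-E))$, which the method of moments does not reach. Bogomolny \cite{B} and Bogomolny and Giraud \cite{BG} argued, from simulations and a parameter count, that Hermitian Toeplitz matrices have semi-Poisson statistics, with spacing density $4se^{-2s}$ and compressibility $1/2$. We determine the local statistics in the Gaussian case. They depend on the energy through one number, the probability that adding a row and a column creates an eigenvalue below $E$.

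\vskip3pt\noindent\textbf{Toeplitz matrix:} Let $T_n=(a_{i-j})_{i,j=1}^n$ with $a_{-k}=\bar a_k$. Let $\lambda_i$ be the eigenvalues of $H_n=T_n/\sqrt n$, and let $\mu_i$ be those of $T_{n-1}/\sqrt n$.

\vskip3pt\noindent\textbf{Assumption I.} The $a_k$, $k\ge0$, are independent, $a_0$ is a standard real Gaussian, and the others are standard complex Gaussians.

\vskip3pt
Let $F$ be the limiting spectral distribution function of $H_n$, let $\rho=F'$, and put
\[
\xi(E)=F(E)-\tfrac12E\rho(E).
\]
Lemma \ref{l:xi} shows that $\rho>0$ and $0<\xi<1$ almost everywhere.

\vskip3pt\noindent\textbf{Alternating process:} Consider the stationary Markov chain, indexed by $\R$, with states $-$ and $+$ and mean holding times $\xi$ and $1-\xi$. Let $\mathbb A_\xi$ be the joint law of its jump times to $-$ and its jump times to $+$. Let $\mathrm d$ be a bounded metric for weak convergence of laws of pairs of point processes.

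\begin{theorem}\label{t:main}
Under Assumption I, let $\mathbb L_{n,E}$ be the law of
\[
\Big(\sum_i\delta_{n\rho(E)(\lambda_i-E)},\ \sum_i\delta_{n\rho(E)(\mu_i-E)}\Big).
\]
There is a set $\mathcal N\subset\mathbb N$ of logarithmic density one such that, for every bounded interval $J$,
\[
\lim_{n\to\infty,\ n\in\mathcal N}\int_J\mathrm d\big(\mathbb L_{n,E},\mathbb A_{\xi(E)}\big)\,dE=0.
\]
\end{theorem}

\begin{corollary}\label{c:main}
In measure in $E$ and along $\mathcal N$, the rescaled eigenvalues of $H_n$ converge in law to the stationary renewal process with spacing density
\[
\frac{e^{-s/\xi}-e^{-s/(1-\xi)}}{2\xi-1},\qquad \xi=\xi(E).
\]
In the same sense, the variance of their number in $[0,L]$ tends to
\[
\big(\xi^2+(1-\xi)^2\big)L+2\xi^2(1-\xi)^2\big(1-e^{-L/(\xi(1-\xi))}\big).
\]
\end{corollary}

\begin{remark}
As $E\to0$ we have $\xi\to1/2$, and these formulas become those predicted in \cite{B}. We do not prove convergence at a prescribed energy or along all $n$. Real symmetric, rectangular and non-Gaussian matrices are not covered.
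\end{remark}

The proof compares $H_n$ with a solvable model and borrows several ideas. The representation $\Pi v\Pi$ and spectral averaging were used for Toeplitz matrices in \cite{SV}. Averaging over Cauchy variables by analytic continuation is Lloyd's device \cite{L}. Our solvable model is in the spirit of the Ruijsenaars--Schneider ensembles of \cite{BGS}. Section \ref{s:growth} was suggested by the relation between Lyapunov exponents and zeros of developing maps in \cite{DD}. Section \ref{s:mass} adapts the rooted measures of multiplicative chaos, as in \cite{S}.

Section \ref{s:pre} encodes the resolvent at one real energy by a holomorphic map $p$ into $\C^2$. Section \ref{s:growth} bounds the growth of $p$. Section \ref{s:mass} shows that the law of $p$ determines the local spectrum. Sections \ref{s:hom} and \ref{s:comp} show that $p$ has the same law in both models. Section \ref{s:solv} solves the second model and proves Theorem \ref{t:main}.

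\section{Preliminaries}\label{s:pre}

\subsection{Weighted systems}
A \emph{system} consists of $2n$ distinct nodes $x_j\in\R/N\mathbb Z$ and weights $L_j$ with $\Im L_j\le0$. Put $t=\pi z/N$, $t_j=\pi x_j/N$ and $s(z)=(N/\pi)\sin t$. Let $\PP^d$ be the space of forms of degree $d$ in $\cos t,\sin t$. Fix a real nonzero $\Delta\in\PP^{2n}$ vanishing at the nodes. The system is \emph{singular} if the form
\[
\mathcal L(f,g)=\sum_jL_jf(x_j)g(x_j)/|\Delta'(x_j)|
\]
is degenerate on $\PP^{n-1}$.

For a nonsingular system, consider the pairs $(P,Q)$ in $\PP^n$ with
\[
Q(x_j)=\sgn\Delta'(x_j)\,L_jP(x_j)\quad\text{for all }j.
\]
They form a space of dimension at least two. We have $\sum_jh(x_j)/\Delta'(x_j)=0$ for $h\in\PP^{2n-2}$. So a nonzero pair vanishing at a point $z'$ off the nodes would give the null vector $P/s(\cdot-z')$ of $\mathcal L$. Hence the dimension is two.

Let $Y$ be a matrix whose rows are a basis, and from now on write $P,Q$ for its columns. With $a\wedge b=a_1b_2-a_2b_1$, we normalize $\det Y=P\wedge Q=-\Delta$. This fixes $Y$ up to a left factor in $SL_2$, the \emph{gauge}. We take $Y$ real when the weights are real. By the residue theorem, the reproducing kernel of $\mathcal L$ is
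\[
G(z,z')=P(z')\wedge P(z)/s(z-z').
\]

Let $Y^0$ belong to real weights $L^0$ on the same nodes. Put $D=\operatorname{diag}(L-L^0)$ and $w_j=P^0(x_j)|\Delta'(x_j)|^{-1/2}$. Let $G^0$ be the matrix $G^0(x_j,x_k)|\Delta'(x_j)\Delta'(x_k)|^{-1/2}$. The function $X=Y(Y^0)^{-1}$ has simple poles at the nodes, with residues
\begin{equation}\label{e:res}
-D_jP(x_j)\,(P^0(x_j)\wedge\cdot\,)/|\Delta'(x_j)|.
\end{equation}
Fix $z'$ and $a\in\C^2$, and set
\[
\phi_j=\frac{X(z')a\wedge P(x_j)}{|\Delta'(x_j)|^{1/2}s(x_j-z')},\qquad
\phi_j^0=\frac{w_j\wedge a}{s(z'-x_j)}.
\]
Expand $X(z')a\wedge X(z)b/s(z-z')$ in partial fractions. Taking $b=P^0(z)$ and $z\to x_k$ gives $(1+G^0D)\phi=\phi^0$. Thus, with $\T=D(1+G^0D)^{-1}$,
\begin{gather}
\frac{X(z')a\wedge X(z)b-a\wedge b}{s(z-z')}
=-\sum_{j,k}\frac{(w_j\wedge a)\T_{jk}(w_k\wedge b)}{s(z'-x_j)s(z-x_k)},\label{e:T}\\
\Im\langle\phi^0,\T\phi^0\rangle=\sum_j\Im L_j\,|\phi_j|^2.\label{e:ward}
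\end{gather}
In particular, changing one real weight $L_j$ multiplies $Y$ on the left by
\begin{equation}\label{e:dar}
I+\kappa\cot(t-t_j)\,\ell\,(\ell\wedge\cdot\,),\qquad \ell\parallel P(x_j),
\end{equation}
where $\kappa$ is a M\"obius function of the new weight.

We use two classical facts.

\vskip2pt\noindent\textbf{(F1)} If $\Im H\le0$, the set $\{E:\|A(H-E)^{-1}B\|_{HS}>\tau\}$ has measure at most $C\|A\|_{HS}\|B\|_{HS}/\tau$; see \cite{AENSS}.

\vskip2pt\noindent\textbf{(F2)} The mean of a bounded holomorphic function on a product of half-planes, at independent Cauchy variables, is its value at their complex parameter $c$. Hence, if $\Im h\ge0$, then $\P(|h|>\tau)\le C|h(c)|/\tau$. If $h$ is also real on the reals, it is Cauchy with parameter $h(c)$.

\subsection{The two models}
Both models have independent parameters $v_j$ with a bounded density $\varphi$, and a vector function $p$ on $\Im z>0$.

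\vskip2pt\noindent\textbf{Model T.} Take $N=2n$, $x_j=j$ and $\Delta=\sin\pi z$. We call any system with these nodes a \emph{lattice system}. Let $\Pi$ be the projection of $\C^N$ onto $\PP^{n-1}$. For $L^0\equiv1$ we have $P^0=(\cos\frac{\pi z}2,\sin\frac{\pi z}2)$ and $G^0=\Pi$. Also $\T=D-D\mathcal RD$, where $\mathcal R=(\Pi L\Pi)^{-1}$ on $\PP^{n-1}$. Put $p=e^{i\pi z/2}P$.

In Model T, $L_j=v_j-E$ with $v_j\sim N(0,2)$. In the basis of exponentials, $\Pi v\Pi$ has the law of $H_n$.

\vskip2pt\noindent\textbf{Model S.} Fix $\xi\in(0,1)$. The $2n$ gaps are independent exponentials with means alternately $2\xi$ and $2(1-\xi)$. Their sum is $N$, and the nodes are rotated uniformly. Take $L_j=\tan v_j$ with $v_j$ uniform modulo $\pi$. Put $p=c_0(P+iQ)/\sqrt\Delta$. The constant $c_0$ and the sign of $\Delta$ are fixed in Section \ref{s:comp}.

\vskip2pt
The \emph{levels} are the $\zeta$ for which the parameters $v_j-\zeta$ give a singular system. Put
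\[
P_j=P(x_j)\Big(\frac{dL_j/dv_j}{|\Delta'(x_j)|}\Big)^{1/2},\qquad
\G_{jk}=\frac{P_j\wedge P_k}{s(x_k-x_j)}\quad(j\ne k).
\]
Let $v_j^*$ be the value of $v_j$ that makes the system singular. Set $\G_{jj}=1/(v_j-v_j^*)$ in Model T and $\G_{jj}=\cot(v_j-v_j^*)$ in Model S. In Model T, $\G=\mathcal R$, and its nonzero eigenvalues are the $1/\zeta_a$. In Model S the eigenvalues are the $\cot\zeta_a$, because $\tan v-\tan(v-\zeta)=(1+L^2)/(\cot\zeta+L)$.

The unit eigenvectors $\chi_a$ satisfy $\partial\zeta_a/\partial v_j=\chi_a(j)^2$. Changing variables gives the spectral averaging formula
\begin{equation}\label{e:av}
\E\sum_a\chi_a(j)^2f(\zeta_a,|\chi_a|)=\int\E\big[\varphi(v_j^*)f(\zeta,|\chi^j|)\big]\,d\zeta.
\end{equation}
Here $v_j^*$ and $\chi^j$ are computed at level $\zeta$. Before normalization, $|\chi^j(k)|=|\G_{jk}|$ for $k\ne j$, and $|\chi^j(j)|\le1+|\G_{jj}|$. Shifting any set of parameters by $o(n^{-1/2})$ changes the law of either model by $o(1)$ in total variation.

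\vskip2pt\noindent\textbf{Conventions.} We take $n\le n_*$ random, with probabilities proportional to $1/n$, and call it \emph{log-uniform}. In Model T, $E$ is uniform on $J$. We let $n_*\to\infty$ along a subsequence, before any other limit.

By Skorokhod's theorem we may assume that the conditional laws, given $(E,n)$, of countably many tight random elements converge almost surely. We call these limits \emph{quenched}. Their average is the ordinary limit, so almost sure statements about the latter hold for almost every quenched limit.

The letter $\Xi$ denotes nonnegative random variables with $\E\Xi^2\le C$. We write $A\lesssim B$ if $A/B$ is tight, uniformly in the parameters. Sums over $|x_j|\le r$ refer to distance on the circle. In limits we use the coordinate $t$.

\subsection{A priori bounds and locality}
Put $\hat Y=Y/|\Delta|^{1/2}$ and
\[
Z(z,z')=\log\|\hat Y(z)^{-1}\hat Y(z')\|.
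\]
This is a gauge invariant pseudometric. Write $y=\Im z$ and $y'=\Im z'$.

\begin{lemma}\label{l:ap}
In both models the following hold.
\begin{enumerate}[(a)]
\item For $0<|y|,|y'|\le N$,
\[
Z(z,z')\le\log\frac{|z-z'|+|y|+|y'|}{\sqrt{|yy'|}}+2\log^+\frac1{|y|}+2\log^+\frac1{|y'|}+\Xi.
\]
\item For $y\ge1$, we have $\big|\log|\overline{p(z)}\wedge p(z)|\big|\le\Xi$.
\item For $1\le r\le N$, we have $\sum_{|x_j|\le2r}|\hat Y(ir)^{-1}P_j|^2\le e^\Xi r^2$.
\end{enumerate}
Part (a) also holds for lattice weights $v'_j-E$, where $v'$ is independent of $E$, $\Im v_j'\le0$ and $\E|v_j'|^2\le C$.
\end{lemma}

\begin{proof}
On the lattice, (a) follows from \eqref{e:T}, (F1) and $\sum_j|s(z-j)|^{-2}\le C(|y|^{-1}+y^{-2})$. The quantity in (b) is comparable to $|\langle a,\mathcal Ra\rangle|$ for a fixed unit vector $a$. Apply (F1) to it, and to the Schur complement formula for its reciprocal.

In Model S the weights are Cauchy with parameter $-i$. Write $\Delta=\Delta_o\Delta_e$, separating odd and even nodes. At $L\equiv-i$, the matrix with columns $P\pm iQ$ is, up to gauge, diagonal with entries $\Delta_o,\Delta_e$. One of $\pm\Delta_o/\Delta_e$ maps the upper half-plane to itself. The Schwarz lemma therefore gives (a) at $L\equiv-i$, with constant $\Xi$. Now apply (F2) to the Hermitian forms of $\T$ and polarize. Likewise $\bar p\wedge p/i$ is Cauchy, with parameter a constant multiple of $\Delta_o(z)\Delta_e(\bar z)/|\Delta(z)|$ or of its conjugate. This proves (b).

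By (a) and (b), the matrix $\mathbf p=(p,\bar p)$ equals $\hat YB$ with $\|B^{\pm1}\|\le e^\Xi$. Let $h=\bar p\wedge p/i$ at $z=ir$. It is a M\"obius function of $L_j$, so $\E[|\partial_{v_j}h|/(1+h^2)]\le C$. Also $|\partial_{v_j}h|\asymp|P_j\wedge p(ir)|^2/r$ for $|x_j|\le2r$. Summing over $j$ gives (c).
\end{proof}

Thus $\mathbf p$ may replace $\hat Y$ at the cost of factors $e^\Xi$. By subharmonicity, (a) controls suprema over hyperbolic balls, and $Z(z,iN)\le\Xi$ for $y\ge N$.

\begin{lemma}\label{l:loc}
Let two systems satisfy Lemma \ref{l:ap}(a), and put $M=(\Delta/\tilde\Delta)^{1/2}\tilde YY^{-1}$. Let $1\le r\le\min(N,\tilde N)/8$.
\begin{enumerate}[(a)]
\item Suppose that the nodes, weights and signs of $\Delta'$ agree in $[-r,r]$. For $|z|,|z'|\le r/4$ we have $|\tilde Z(z,ir)-Z(z,ir)|\le\Xi$ and
\[
|M(z)a\wedge M(z')b-a\wedge b|\le e^\Xi\frac{|z-z'|}r\,|\hat Y(ir)^{-1}a|\,|\hat Y(ir)^{-1}b|.
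\]
\item Suppose that $N=\tilde N$ and that the systems agree outside $(-r,r)$. Then $|\tilde Z(ir,iN)-Z(ir,iN)|\le\Xi$. In a suitable gauge for $\tilde Y$, and for $2r\le|z|\le N$, $|\Re z|\le N/2$,
\[
\|\hat Y(iN)^{-1}M(z)\hat Y(iN)-I\|\le e^{\Xi+2Z(ir,iN)}\,r/|z|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:res}, $M$ has no pole where the systems agree, and $\det M=1$. Put $M_1=\hat{\tilde Y}(ir)^{-1}M\hat Y(ir)$. Then $\log\|M_1(z)\|\le\tilde Z(ir,z)+Z(z,ir)$, so its mean over $|z|=r$ is at most $\Xi$. By subharmonicity $\|M_1\|\le e^\Xi$, on $|z|\le r/2$ in case (a) and outside $|z|<3r/2$ on the cylinder in case (b). The Schwarz lemma gives the claims.
\end{proof}

\section{Growth of the resolvent across scales}\label{s:growth}

\subsection{Christoffel invariant laws}
Put a uniformly chosen node at $0$, and choose the gauge so that $P_0\parallel(0,1)$. In the coordinate $u=-\cot t$, $p$ is holomorphic on the upper half-plane $\mathbb H$. The chosen node is at $u=\infty$, and $z=i\infty$ becomes $u=i$.

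A \emph{state} is a holomorphic map $p:\mathbb H\to\C^2$, modulo constant phases and lower triangular matrices in $SL_2(\R)$. We normalize $p(i)=(1,im)$ with $m$ real. Define
\[
K(u,u')=\frac{\overline{p(u')}\wedge p(u)}{u-\bar u'},\qquad b=\frac{p_2}{p_1},\qquad
\nu(u)=\frac{\Im b(u)}{\Im u}=\frac{K(u,u)}{|p_1(u)|^2}.
\]
For $w\in\mathbb H$, let $\mathbf W$ be the real matrix with $\mathbf Wp(w)=wp(w)$. The \emph{Christoffel transform} is $p^w(u)=(u-\mathbf W)p(u)/(u-w)$. Direct computation gives
\begin{align}
p_1^w(u)&=-\frac{p_1(u)}{\nu(w)}\Big(\frac{b(u)-b(w)}{u-w}-\nu(w)\Big),\label{e:chr}\\
K^w(u,u')&=\frac{(u-\bar w)(\bar u'-w)}{(u-w)(\bar u'-\bar w)}\Big(K(u,u')-\frac{K(u,w)K(w,u')}{K(w,w)}\Big).\label{e:schur}
\end{align}
For states we put $Z(u,u')=\log\|\mathbf p(u)^{-1}\mathbf p(u')\|$. A law on states is \emph{regular} if it is invariant under every map $p\mapsto p^w$ and
\[
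\big|\log|\overline{p(u)}\wedge p(u)|\big|\le\Xi,\qquad Z(u,u')\le\tfrac12d_{\rm hyp}(u,u')+\Xi.
\]
Regular laws with a given constant form a compact convex set. This set is preserved by increasing real affine changes of $u$. Conditioning on an event that is invariant under all Christoffel transforms preserves regularity.

\begin{lemma}\label{l:id}
Let $\alpha=\arg(b'-\nu)$. For a regular law, all real $x$ and $y<y'$,
\[
\E\log\Big|\frac{p_1(x+iy)}{p_1(x+iy')}\Big|=\frac12\int_y^{y'}\E\sin^2\alpha(x+i\tau)\,\frac{d\tau}\tau+O(1).
\]
\end{lemma}

\begin{proof}
By an affine change we may take $y'=1/2$ and $|x|<1$. By continuity it suffices to treat almost every $x$. Put $w=x+iy$ and $c=b'(w)-\nu(w)$. By \eqref{e:chr},
\[
p_1^w(w)=-\frac{c\,p_1(w)}{\nu(w)},\qquad(\log p_1^w)'(w)=(\log p_1)'(w)+\frac{b''(w)}{2c}.
\]
The Poisson--Jensen formula shows that $\E|p_1'/p_1|$ is locally integrable. By invariance so is $\E|b''/c|$, and $\E[b''/c]=0$ almost everywhere. Since $\partial_y\nu=\Re c/y$,
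\[
\partial_y\log|c|=-\Im(b''/c)-y^{-1}\cos^2\alpha.
\]
Hence $\partial_y\E\log|c|=-y^{-1}\E\cos^2\alpha$.

Next, $\|\mathbf W\|\le1+Cy|p(w)|^2/|\overline{p(w)}\wedge p(w)|\le e^\Xi$, so $|p^w(i)|\le e^\Xi$. Invariance gives $|K^w(i,i)|\ge e^{-\Xi}$, and therefore $|p_1^w(i)|\ge e^{-\Xi}$. The ratio $p_1^w(w)/p_1^w(i)$ has the law of $p_1(w)$. It follows that
\[
\E\log|c|=\E\log|\nu(w)|+O(1)=\log(1/y)-2\E\log|p_1(w)|+O(1).
\]
Comparing the two expressions for $\E\log|c|$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:gamma}
For a regular dilation invariant law there is a random $\gamma\ge0$ such that, almost surely and in $L^1$ as $y=2^j\to\infty$,
\[
-\frac{\log|p_1(iy)|}{\log y}\to\gamma,\qquad\frac{Z(i,iy)}{\log y}\to\gamma.
\]
If the law is also translation invariant, then $\gamma<1/2$ almost surely, and $\nu$ has constant sign on the event $\{\gamma=0\}$.
\end{lemma}

\begin{proof}
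Birkhoff's theorem gives the first limit. The first row of $\mathbf p$ is an invariant direction of the cocycle $\mathbf p(i2^j)^{-1}\mathbf p(i2^{j+1})$. So the second limit is $|\gamma|$.

The variable $\gamma$ is unchanged by affine maps. Regularity gives $|b(iy)|\le e^\Xi y$, so \eqref{e:chr} gives $\gamma(p^w)\ge\gamma(p)$. The two sides have the same law and are therefore equal. We may thus apply Lemma \ref{l:id} after conditioning on any event determined by $\gamma$. This excludes $\gamma<0$.

Assume translation invariance. On $\{\gamma\ge1/2\}$ we get $\cos\alpha\equiv0$, that is, $\partial_y\nu\equiv0$. Then $b$ is a real polynomial of degree at most two, and $K$ has rank at most two. By \eqref{e:schur}, at most two Christoffel transforms give $K=0$, contrary to regularity.

On $\{\gamma=0\}$ we get $\Im b'\equiv0$, so $\nu=a+a'/y$. Dilation invariance forces $aa'=0$.
\end{proof}

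\subsection{Application to the two models}
Let $\bar N_n(E)$ be the expected number of eigenvalues of $H_n$ below $E$.

\begin{lemma}\label{l:inv}
In both models the limiting law of the state is regular. In Model T, locally uniformly in $w$ and with an error tending to zero in probability,
\begin{equation}\label{e:sign}
\P\big(K(w,w)<0\mid E,n\big)=\bar N_n\big(E\sqrt{1-1/n}\big)-\bar N_{n-1}(E)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The bounds come from Lemma \ref{l:ap}. In Model S, $(P+iQ)(x_j)$ is a real vector times $e^{\pm iv_j}$. The Christoffel transform adds deterministic angles to the $v_j$, so it preserves the law. We turn to Model T.

\vskip2pt\noindent\textbf{Step 1: Model spaces.} For a polynomial $q$ with zeros in the lower half-plane, let
\[
\mathcal K_q=\{f/q:\deg f<\deg q\}\subset L^2(\R,du/\pi).
\]
Let $W$ be white noise for $dt/\pi$. Give all these spaces the form
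\[
(n-1)^{-1/2}W\big((1+u^2)f\bar g\big)-E\langle g,f\rangle.
\]
By the Christoffel--Darboux formula, its kernel is the kernel $K$ of a state, in which $p_1$ represents the leading coefficient. The choice $q=(u+i)^{n-1}$ gives the state of $H_{n-1}$.

Now take $q=(u+i)^{n-1}(u-\bar w)$, with state $\tilde p$. Multiplication by $(u-w)/(u-\bar w)$ preserves the form and maps the former space onto $\{f\in\mathcal K_q:f(w)=0\}$. By \eqref{e:chr} and \eqref{e:schur}, $\tilde p^w$ is the state of $H_{n-1}$. The laws of $n$ and $n-1$ are asymptotically equal. So it suffices to couple $\tilde p$ closely to the state of $H_n$.

\vskip2pt\noindent\textbf{Step 2: Coupling.} The phase $\theta(t)=\pi n-\arg q(u)$ has derivative $n-1+\omega(t)$, where $\omega$ is a Poisson kernel of mean one. Define $\tau_j$ by $\theta(\tau_j)=\pi j/2$. Clark's quadrature \cite{Cl} for $\mathcal K_{q^2}$ has nodes $\tau_j$ and weights $1/(2\theta'(\tau_j))$. It computes exactly the $L^2(dt/\pi)$ norms of linear combinations of the products $(1+u^2)f\bar g$.

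The random part of our form thus has the law of $\Pi_qv'\Pi_q$. Here the $v_j'$ are independent $N(0,2\theta'(\tau_j)/(n-1))$ variables, and
\[
\Pi_q(j,k)=\frac{\sin(\pi(j-k)/2)}{2\sqrt{\theta'(\tau_j)\theta'(\tau_k)}\,\sin(\tau_j-\tau_k)}.
\]
The laws of $v'$ and $v$ differ by $O(n^{-1/2})$ in total variation.

The inverse of $\theta/n$ is the identity plus $O(1/n)$ in every $C^l$. Hence $\Pi_q-\Pi$ has entries $N^{-1}\sin(\pi(j-k)/2)S(t_j,t_k)$, where $S=O(1/n)$ in every $C^l$. Expanding $S$ in a Fourier series gives $\|\Pi_q-\Pi\|_1=O(1/n)$. So $\Pi_q=O\Pi O^T$ for an orthogonal $O$ with $\|O-I\|_1=O(1/n)$.

After this rotation the two matrices differ by $O(\|v\|_\infty/n)$ in trace norm. The normalized evaluation vectors at a fixed $u\in\mathbb H\cup\{\infty\}$ differ by $O(1/n)$. By the resolvent identity and (F1), the resolvent entries between these vectors differ by $\lesssim n^{-1}\log n$.

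\vskip2pt\noindent\textbf{Step 3: The direction $P_0$.} The function $p_1$ is a ratio of such entries. Its denominator is $\langle e,\mathcal R\delta_0\rangle$, where $e$ is the unit evaluation vector at $u=i$. We show that this is $\gtrsim n^{-1/2}$.

For $\eta=10(1+\|\Pi v\Pi\delta_0\|)$ we have $|\mathcal R_{01}(i\eta)|\ge1/(5\eta)$, because $\Pi_{01}\ge1/\pi$. Jensen's inequality in $E$ gives $|\mathcal R_{01}|\gtrsim1$. Hence $|P_0\wedge P_1|\gtrsim1$, and so $\max_{j=0,1}|\langle e,\mathcal R\delta_j\rangle|\gtrsim n^{-1/2}$.

Let $\varrho=\langle e,\mathcal R\delta_0\rangle/\langle e,\mathcal R\delta_1\rangle$, and mark by $\circ$ an independent resampling of $v_1$. Then
\[
\varrho=\varrho^\circ+(v_1-v_1^\circ)(\varrho^\circ\mathcal R_{11}^\circ-\mathcal R_{10}^\circ).
\]
The larger of the two coefficients is $\gtrsim1$, so $|\varrho|\gtrsim1$. This proves regularity.

\vskip2pt\noindent\textbf{Step 4: The sign.} By Step 1, $\P(\tilde K(w,w)<0\mid E,n)$ is the mean negative index on $\mathcal K_q$ minus $\bar N_{n-1}(E)$. The trace norm bound lets us replace $\Pi_q$ by $\Pi$, with error $o(1)$ in $L^1(dE)$.

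The variances are $\frac{2n}{n-1}(1+\epsilon_j)$, where each $\epsilon_j$ and also $\sum_j\epsilon_j$ are $O(1/n)$. In standard Gaussian coordinates $g_j$, the likelihood ratio to $\epsilon=0$ is
\[
1+\tfrac12\sum_j\epsilon_j(g_j^2-1)+O_{L^2}(1/n).
\]
One weight changes the index by at most one, so the index has variance $O(n)$. Its covariance with $g_j^2$ is bounded and does not depend on $j$. The mean index therefore changes by $O(n^{-1/2})$, which gives \eqref{e:sign}.
\end{proof}

Call $[r,\Lambda r]$ a \emph{typical window} if $r$ is a fixed multiple of a log-uniform variable and the system has size at least a constant times $\Lambda r$. By Lemma \ref{l:loc}(a) and translation invariance, the limiting law of $Z(ir,i\Lambda r)$ is the same for all such windows, up to an error $\Xi$.

Average the limiting state over $u\mapsto x+\delta u$, with $x$ uniform on $[0,1]$ and $\log(1/\delta)$ uniform on a growing interval. Any limit of these averages is regular and affine invariant. Lemma \ref{l:gamma} then gives, for typical windows as $\Lambda\to\infty$,
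\begin{equation}\label{e:win}
\frac{Z(ir,i\Lambda r)}{\log\Lambda}\to\gamma\ \text{ in law},\qquad
\Lambda^{-1}e^{2Z(ir,i\Lambda r)}\to0\ \text{ in probability}.
\end{equation}
With Lemma \ref{l:loc}(b), this shows that \emph{changing the system on a short arc has a vanishing effect on the limit of $p$}.

Put $\varpi(r)=|\hat Y(ir)^{-1}P_0|$. Comparison with a system of fixed size shows that $\varpi(1)^{\pm1}\lesssim1$. Use Lemma \ref{l:ap}(a) below scale $n/\Lambda$ and \eqref{e:win} above it. This gives
\begin{equation}\label{e:small}
\varpi(n)^2/n\to0\quad\text{in probability}.
\end{equation}

\begin{lemma}\label{l:xi}
The mean spectral density $\rho_n$ of $H_n$ tends to $\rho$ in $L^1_{\rm loc}$. Almost everywhere, $\rho>0$ and $0<\xi<1$. The left side of \eqref{e:sign} is $\xi(E)+o(1)$.
\end{lemma}

\begin{proof}
By \eqref{e:av}, $\rho_n(E)=2\E[\varphi(v_0^*)\mid E,n]$. Lemma \ref{l:loc}(a) and \eqref{e:small} show that $\G_{00}$ is Cauchy in probability as the size grows. Also $1/\G_{00}$ is tight, by (F1). So $v_0^*$ converges to a finite limit. This proves convergence and positivity.

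Apply spectral averaging to $\Tr Hf(H)=\sum_jv_j\langle\Pi\delta_j,f(H)\Pi\delta_j\rangle$, where $H=\Pi v\Pi$. It gives
\[
|E|\rho_n(E)\le2\sup_v|v|\varphi(v)=\sqrt{2/(\pi e)}<\tfrac12.
\]
Hence $0<F\le\xi\le3/4$ for $E\le0$. By symmetry $\xi(-E)=1-\xi(E)$.

Take $w$ close to the real line. By Lemma \ref{l:loc}(a) and \eqref{e:win}, the sign of $K(w,w)$ agrees with high probability with the sign at the same point $z$ in a coupled system of size $n'\in[n,2n]$. So the right side of \eqref{e:sign} is asymptotically equal to its average over these $n'$. That average telescopes to $F(E)-E\rho(E)/2+o(1)$.
\end{proof}

\begin{proposition}\label{p:root}
In both models $\gamma>0$ almost surely in \eqref{e:win}. In the limit, let $\ell$ be the direction of $P_0$. Then $\ell\wedge p\to0$ nontangentially at the chosen node. Moreover, uniformly in fixed $\delta\le1$,
\begin{equation}\label{e:near}
1+\sum_{|x_j|\le\delta n}\G_{0j}^2\lesssim\varpi(\delta n)^2.
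\end{equation}
\end{proposition}

\begin{proof}
Condition on $E$, $n$ and the nodes. By locality, the signs of $\nu$ at finitely many points $x_a+i\delta$ become independent as $\delta\to0$. This is uniform under the affine changes used above. Each sign is nondegenerate, by Lemma \ref{l:xi} in Model T and by the Cauchy law found in Lemma \ref{l:ap} in Model S. So $\nu$ almost surely changes sign, and $\gamma>0$.

Next average the limiting state over the dilations $u\mapsto u/\delta$ only. By Lemma \ref{l:gamma},
\[
\frac{\log(\varpi(\Lambda r)/\varpi(r))}{\log\Lambda}
\]
tends in law to the same $\gamma$, and it is uniformly integrable. By Lemma \ref{l:loc}(a) and \eqref{e:win}, this remains true for log-uniform $r$ in a single system of size $n_*^2$.

In that system put $d_l=\big(c\log\Lambda-\log(\varpi(\Lambda^{l+1}r_0)/\varpi(\Lambda^lr_0))\big)^+$, with $\log r_0$ uniform on $[0,\log\Lambda]$. Given $\e$, choose $c>0$ with $\P(\gamma<c)<\e$, and then $\Lambda$ large. The average of $\E d_l$ over $l$ is at most $2\e c\log\Lambda$. The Hardy--Littlewood maximal inequality for sequences now shows that, with probability $1-C\e$,
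\[
\varpi(\Lambda^{-l}r)\le\Lambda^{-cl/2}\varpi(r)\quad\text{whenever }1\le\Lambda^{-l}r\le r.
\]

By Lemma \ref{l:ap}(c), the nodes with $r'\le|x_j|\le2r'$ contribute at most $e^\Xi\varpi(r')^2$ to the sum in \eqref{e:near}. The innermost nodes contribute a tight amount. By Chebyshev's inequality, the factors $e^\Xi$ do not affect the summation of a geometric series. This proves \eqref{e:near} in the large system, together with geometric decay of $P_0\wedge p$ in cones.

Lemma \ref{l:loc}(a) transfers both facts to size $n$. Indeed, with $r=4\delta n$ it changes $\G_{0j}$ by at most $e^\Xi\varpi(r)|\hat Y(ir)^{-1}P_j|/r$. In a cone it changes $P_0\wedge p(z)$ by at most $e^\Xi(|z|/n)^{1/2}\varpi(n)$.
\end{proof}

\section{From one energy to the local spectrum}\label{s:mass}

We no longer distinguish a node or discard the phase of $p$. Fix the gauge by $p(i\infty)=(1,im)$. In Model T, $m$ is one quarter of the corner entry of $(H_n-E)^{-1}$. Let $\mathfrak n$ be the density of levels, which is $n\rho(E)$ in Model T and $2n/\pi$ in Model S. Define a matrix valued measure on $\R/\pi\mathbb Z$ by
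\[
\M=\frac\pi{N\mathfrak n}\sum_jP_jP_j^T\,\delta_{t_j}.
\]
The pair $(p,\M)$ is tight by Lemma \ref{l:ap}. In this section a \emph{limit} is a quenched limit of Model T or an ordinary limit of Model S.

By Proposition \ref{p:root}, for almost every $x$ there is a real unit vector $\ell_x$ such that $\ell_x\wedge p\to0$ nontangentially at $x$. It is unique up to sign, by Lemma \ref{l:ap}(b). So it is a function of $p$. Let $g(t)=g_{x,\kappa}(t)$ be the matrix \eqref{e:dar}, with $t_j=x$ and $\ell=\ell_x$, followed by the constant matrix that restores the gauge. Let $\ell'$ be the image of $\ell_x$ under that constant matrix.

\begin{proposition}\label{p:mecke}
In every limit, for measurable $\Phi\ge0$,
\begin{equation}\label{e:mecke}
\E\int\Phi(x,p,\M)\,\M(dx)=\E\int_0^\pi\!\!\int_\R\Phi(x,gp,g\M g^T)\,\ell'\ell'^T\,d\kappa\,\frac{dx}\pi.
\end{equation}
In particular, $\M$ almost surely charges every arc.
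\end{proposition}

\begin{proof}
It suffices to treat bounded continuous $\Phi$ on whose support $|m|^{\pm1}$ and $\Tr\M$ are bounded. At finite $n$, consider the term of node $j$ on the left. Obtain the system from an independent sample by changing $v_j$, and use $\kappa$ from \eqref{e:dar} as the variable of integration. By \eqref{e:res},
\[
(\pi/N)P_jP_j^T\,|dv_j|=\ell'\ell'^T\,|d\kappa|.
\]
This gives the right side, with $x$ a uniformly chosen node and an extra factor $2n\varphi(v_j(\kappa))/\mathfrak n$. The $\kappa$ integral is uniformly bounded, because $m$ is affine in $\kappa$ with slope $|\ell\wedge p(i\infty)|^2$.

Away from $x$, the new measure is $g\M g^T$. Within distance $\delta$ of $x$, its mass is
\[
\lesssim\Tr\M[x-\delta,x+\delta]+\kappa^2\varpi(\delta n)^2/\varpi(n)^2
\]
by \eqref{e:near}. This tends to zero with $\delta$, so no atom appears at $x$.

In Model S the extra factor is $1$. In Model T, \eqref{e:small} gives $v_j(\kappa)-v_j^*\to0$ for $\kappa\ne0$. Up to small errors, $v_j^*$ depends only on the weights in a short arc around $x$, while $(p,\M)$ depends only on the others. The extra factor may therefore be replaced by its mean, which tends to $1$.

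For the last claim take $\Phi=1\{x\in I,\ \M(I)=0\}$. The left side vanishes, and the transformation preserves the event $\{\M(I)=0\}$.
\end{proof}

\begin{lemma}\label{l:spec}
In every limit, the rescaled levels and the rescaled zeros of $m$, as a function of the shift, are determined by $(p,\M)$. The rule is the same in both models. Here zeros are counted before cancellation with levels, so in Model T they are the $\mu_i$.
\end{lemma}

\begin{proof}
Let $\mathsf R=\G/\mathfrak n$. We first show that its entries with $|t_j-t_k|\le\delta$ have a Hilbert--Schmidt norm tending to zero with $\delta$.

Almost surely $\M$ is not a scalar measure times $\ell_x\ell_x^T$, for almost every $x$. Otherwise $\ell_x$ would equal a constant $\ell$ on a set of positive measure. Privalov's uniqueness theorem would then give $\ell\wedge p\equiv0$, whereas $m\ne0$. It follows that $\sum_k\G_{0k}^2\gtrsim\varpi(n)^2$.

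By \eqref{e:av} and \eqref{e:near}, for each fixed $A$,
\[
\E\sum_{|\mathfrak n\zeta_a|\le A}\ \sum_{|t_j-t_k|\le\delta}\chi_a(j)^2\chi_a(k)^2\to0\qquad(\delta\to0).
\]
The rescaled levels have bounded intensity. So $\|\mathsf R\|\lesssim1$, and the remaining levels contribute $O(1/A)$ to the mean squared Hilbert--Schmidt norm. This proves the claim.

Put $\Psi_j=(\pi/(N\mathfrak n))^{1/2}P_j\wedge p(i\infty)$. By \eqref{e:T}, a shift by $\zeta/\mathfrak n$ changes $m$ to
\[
m+\langle\Psi,(\zeta^{-1}-\mathsf R)^{-1}\Psi\rangle.
\]
In Model S, $\zeta^{-1}$ is replaced by $\mathfrak n^{-1}\cot(\zeta/\mathfrak n)$, which has the same limit. So the two point sets are the reciprocal eigenvalues of $\mathsf R$ and $\mathsf R-\Psi\Psi^*/m$.

These eigenvalues are determined by the traces of powers of order at least two. After a continuous cutoff near the diagonal, each trace is a fixed continuous function of $(p,\M)$. The claim lets us remove the cutoff.
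\end{proof}

\begin{lemma}\label{l:null}
In a limit of Model T, almost surely there is no arc $I$ and no nonzero row vector $h$, holomorphic near $I$, such that $h\M h^*=0$ on $I$.
\end{lemma}

\begin{proof}
We may assume that $I$ is a fixed rational arc and that $h$ has no zero near it. Shift only the parameters in $I$. The proof of Lemma \ref{l:spec} applies to the submatrix $\mathsf R_I$. In the limit, the resulting levels and the function $m(\zeta)$ are stationary in $\zeta$.

If $h$ exists, then $\M$ has an analytic direction on $I$. So $\mathsf R_I$ has the limiting spectrum of an integral operator with a smooth kernel, and $\sum_a|\zeta_a|^{-1}<\infty$. On this event a stationary point process must be empty. Then $m(\zeta)=m+\zeta\|\Psi_I\|^2$. The slope is positive because $\M(I)\ne0$. This contradicts stationarity.
\end{proof}

\begin{proposition}\label{p:uniq}
If a limit of Model T and a limit of Model S give the same law to $p$, up to a deterministic positive factor, then they give the same law to $(p,\M)$ after that rescaling.
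\end{proposition}

\begin{proof}
The right side of \eqref{e:mecke} transforms $\M$ linearly, with coefficients that depend only on $(p,x,\kappa)$. So it expresses each moment of order $k$ of $\M$, weighted by a function of $p$, through moments of order $k-1$. By induction the conditional moments of $\M$ given $p$ agree in the two limits. It remains to show that in Model T the total mass $\Tr\M$ is bounded by a finite function of $p$.

Put
\[
\beta_\delta(x)=\frac{\Tr\M[x-\delta,x+\delta]}{\delta^2|p(x+i\delta)|^2}.
\]
Evaluate this on $(gp,g\M g^T)$. By \eqref{e:win} and Lemma \ref{l:ap}(c), the pole of $g$ dominates as $\delta\to0$. Up to $o(1)$, the result is
\[
|\ell_x\wedge p(x+i\delta)|^{-2}\int_{|t-x|\le\delta}\frac{(\ell_x^\perp)^T\M(dt)\,\ell_x^\perp}{(t-x)^2}.
\]
This is tight by \eqref{e:near}. By Lemma \ref{l:loc} it depends asymptotically only on the weights in a short arc around $x$. It is therefore asymptotically independent of $(p,\M)$.

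The variables $V_\delta=\delta\int|p(x+i\delta/2)|^2dx$ are tight by (F1). Fatou's lemma shows that both tightness statements hold in almost every quenched limit, along some sequence of $\delta$. By \eqref{e:mecke} there is then a constant $B$ such that every weak limit in $L^2(\P)$ of
\[
\Tr\M\{x:\beta_\delta(x)\le B\}/\Tr\M
\]
is at least $1/2$.

Cover the circle by arcs of length $\delta$ and use subharmonicity. This bounds the numerator by $CBV_\delta$. Hence every weak limit of $1\{\Tr\M\le4CBV_\delta\}$ is at least $1/4$.

Pass to a subsequence along which $1\{V_\delta\ge l\}$ has a weak limit $q_l$ for every $l\in\mathbb N$. The $q_l$ are functions of $p$ and decrease to zero. We conclude that $\Tr\M\le4CB\min\{l:q_l<1/4\}$.
\end{proof}

\section{Toeplitz matrices at a complex energy}\label{s:hom}

For lattice systems put $Y_\pm=e^{\pm i\pi z/2}Y$ on $\pm\Im z>0$. For a constant weight $L$, these matrices are asymptotically constant, with jump
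\[
Y_-^{-1}Y_+=\mathcal J(L)=\begin{pmatrix}0&L\\1/L&0\end{pmatrix}.
\]
For an arc $I=(t',t'')$ and $\Im L<0$, put $h=(\sin(t-t')/\sin(t-t''))^{\log L/2\pi i}$. Define
\[
Y_+^{I,L}=\operatorname{diag}(h,1/h),\qquad Y_-^{I,L}=\operatorname{diag}(h,1/h)\,\mathcal J(1).
\]
This pair has jump $\mathcal J(L)$ on $I$ and $\mathcal J(1)$ elsewhere. We say that weights on $I$ \emph{homogenize to $L$} if, when extended by the weight $1$, they give $Y_\pm\to Y_\pm^{I,L}$ in probability, up to a constant left factor.

\begin{proposition}\label{p:hom}
Constant weights $L$ homogenize to $L$. In almost every quenched limit of Model T there are $\eta=o(n^{-1/2})$ and $L_*$ with $\Im L_*<0$ such that the following holds. On every rational arc, and for every rational $c>E$, the weights $(v_j-E-i\eta)/(c-E)$ homogenize to $L_*/(c-E)$.
\end{proposition}

\begin{proof}
Let $r$ be log-uniform. Consider the lattice system of size $\Lambda r$ with weights $v_j-E-i/r$, and mark its objects by a tilde.

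\vskip2pt\noindent\textbf{Step 1: Absorption.} We claim that, uniformly in $\Lambda$ and simultaneously for all row vectors $a$,
\begin{equation}\label{e:abs}
\sum_{|j|\le r}|a\tilde P_j|^2\gtrsim r^2|a\hat{\tilde Y}(ir)|^2.
\end{equation}
Let $Y$ be Model T of size $4r$, with the same $v_j$ for $|j|\le r$ and with the gauge of Section \ref{s:mass}. By \eqref{e:res} there is a matrix $B$, holomorphic on $|z|\le r$, such that
\[
\tilde YY^{-1}=B(z)+\frac ir\sum_{|k|\le r}\frac{\tilde P_k(P_k\wedge\cdot\,)}{s(z-k)},\qquad
\tilde P_j=B(j)P_j+\frac ir\sum_{|k|\le r}\G_{jk}\tilde P_k.
\]
Suppose that, with probability bounded below, some $a$ has $|a\hat{\tilde Y}(ir)|=1$ and $\sum|a\tilde P_j|^2=o(r^2)$. After multiplication by $a$, the first sum is $o(r/|y|)$. Lemma \ref{l:ap} and subharmonicity show that $aB$ has a nonzero holomorphic limit $h$ along a subsequence. Since $\|\G\|\lesssim r$, the second identity gives $h\M h^*=0$ on an arc. This contradicts Lemma \ref{l:null}.

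\vskip2pt\noindent\textbf{Step 2: Tightness across scales.} For $r\le r'\le\Lambda r$, \eqref{e:ward} and (F1) give
\[
\frac1r\sum_{|j|\le r'}|\hat{\tilde Y}(ir')^{-1}\tilde P_j|^2\lesssim r'.
\]
Split the sum into intervals of length $2r$ and apply \eqref{e:abs} to a uniformly chosen one. Translation invariance gives $\tilde Z(ir,ir')\lesssim1$, uniformly in $r'$ and $\Lambda$. By \eqref{e:abs}, the displayed quantity is also $\gtrsim r'$.

\vskip2pt\noindent\textbf{Step 3: Local constancy.} Let $U(z)=\tilde Y_+(i\Lambda r)^{-1}\tilde Y_+(z)$, normalized to have determinant one. The function $f=\log\|U\|_{HS}^2$ is subharmonic and nonnegative. Since $U^{-1}U'$ is traceless,
\[
\nabla^2f\ge c(A)\|U^{-1}U'\|^2\quad\text{where }\|U\|\le A.
\]
Caccioppoli's inequality and Lemma \ref{l:ap}(a) bound $\E\int|\nabla f|^2$ by a constant on each unit hyperbolic ball.

For $\tau\ge1$, the function $\tau(1-e^{-f/\tau})$ lies in $[0,\tau]$. Its Laplacian is
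\[
e^{-f/\tau}\big(\nabla^2f-|\nabla f|^2/\tau\big).
\]
Average over $\Re z$, and integrate against $y$ times a smooth cutoff of $[r,\Lambda r]$. This gives
\[
\int_{2r}^{\Lambda r/2}\E\big[y^2\|U^{-1}U'\|^2;\ \|U\|\le A\big]\frac{dy}y\le C(A)\Big(\tau+\frac{\log\Lambda}\tau\Big).
\]
Take $\tau=\sqrt{\log\Lambda}$, and choose $\log(r'/r)$ uniformly in $[0,\log\Lambda]$. Let $\Lambda\to\infty$ slowly. By Step 2, $\tilde Y_+(r'\,\cdot)$ becomes constant, up to gauge. The same argument applies to $\tilde Y_-$.

We use $n=\lceil r'\rceil$ as our log-uniform size and put $\eta=1/r\le\Lambda/n$. The auxiliary ratio $r'/r$ is included in the conditioning.

\vskip2pt\noindent\textbf{Step 4: The jump.} Let $\mathcal J=\tilde Y_-^{-1}\tilde Y_+$ be the limiting constant jump. If two such systems share their weights on an interval of length comparable to $n$, their quotient is holomorphic across it. So they have the same jump.

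Splice the left half of one sample to the right half of a conditionally independent one. This shows that $\mathcal J$ is deterministic in each quenched limit. Translation by one site preserves the law and sends $\mathcal J$ to $-\sigma\mathcal J\sigma$, where $\sigma=\operatorname{diag}(1,-1)$. Also $\det\mathcal J=-1$. Hence $\mathcal J=\mathcal J(L_*)$ for some $L_*$. The lower bound in Step 2 and \eqref{e:ward} give $\Im L_*<0$.

\vskip2pt\noindent\textbf{Step 5: An arc.} Put the weights $v_j-E-i\eta$ on $I$ and $c-E$ elsewhere, so that Lemma \ref{l:ap}(a) applies. Then divide all weights by $c-E$, and put $L=L_*/(c-E)$.

By locality, any limit $Y_\pm$ has the same jumps as $Y_\pm^{I,L}$. So $M=Y_\pm(Y_\pm^{I,L})^{-1}$ is holomorphic on the compactified cylinder, except possibly at the ends of $I$. The proof of Lemma \ref{l:ap}(a) gives $\E\|Y_\pm\|^{1/2}\le C|\Im t|^{-1/4}$, in a gauge normalized at a fixed point. At distance $d$ from an end, $\|Y_\pm^{I,L}\|\le Cd^{-|\arg L|/2\pi}$, and this exponent is less than $1/2$.

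The circular means of $\|M\|^{1/2}$ are therefore $o(d^{-1/2})$ in probability. So the singularities are removable and $M$ is constant. For constant weights the same argument applies, with the bound $\|\T\|\le C$, which holds because $L$ and $1$ lie in a common open half-plane.
\end{proof}

\section{Comparison of the two models}\label{s:comp}

\subsection{Model S on the lattice}
Fix nodes $t_1<\dots<t_{2k}$ of Model S, where $(t_{2a-1},t_{2a})$ are the gaps of mean $2\xi$. On a much finer lattice choose sites $j_a$ with $\pi j_a/N\to t_a$. Give these sites independent standard Cauchy weights. Give weight $-1$ to the sites strictly between $j_{2a-1}$ and $j_{2a}$, and weight $1$ to all others.

Along the sites other than the $j_a$, the conditions $Q=P$ and $Q=-P$ alternate. Hence $P+Q=A_1f_1$ and $P-Q=A_2f_2$, where $A_1,A_2$ have interlacing zeros at those sites and $f_1,f_2$ have degree $k$. Thus $(f_1,f_2)$ solves a system with nodes $j_a$.

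The ratio $A_1/A_2$ is negative on asymptotically half of every arc. After normalization it therefore tends to $\pm i$ in the upper half-plane. Its modulus at $j_a$ tends to $1$, because reflection in $j_a$ exchanges the nearby zeros of $A_1$ and $A_2$, while the alternating sums over distant zeros cancel. So the limiting weights of the small system are standard Cauchy.

Finally, $A_1A_2\Delta$ is a multiple of $\sin\pi z$, where $\Delta$ belongs to the small system. Hence
\[
e^{i\pi z/2}P\to c_0(f_1+if_2)/\sqrt\Delta
\]
for a suitable choice of signs. This fixes $|c_0|$ and the sign of $\Delta$ in Model S. The phase of $c_0$ does not affect the law.

Suppose now that we keep only the pairs of nodes inside an arc $I$, and replace their Cauchy weights by the parameter $-i$. Then $Y_+$ becomes $\operatorname{diag}(h,1/h)$, with $h^2=(\Delta_o/\Delta_e)^{\pm1}$. By the law of large numbers for the gaps, these weights homogenize to $e^{-i\pi\xi}$ as $k\to\infty$. From now on the log-uniform size $k$ of Model S tends to infinity slowly compared with the lattice.

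\subsection{Hybrid systems}
Fix a quenched limit of Model T. Divide the circle into $2^l$ equal arcs, and shorten each by a small amount $\iota$. Call the results \emph{blocks}, and put the weight $1$ in the gaps between them.

A block of type S carries the weights just described. A block of type T carries $(v_j-E+\eta\mathcal C)/(c-E)$, with one new standard Cauchy variable $\mathcal C$ for each block. Since $\eta=o(n^{-1/2})$, this shift is invisible in total variation.

By Lemma \ref{l:loc}(b) and \eqref{e:win}, as $\iota\to0$ the systems with all blocks of one type give back the two limiting laws of $p$. In type T, $p$ is multiplied by $\sqrt{c-E}$.

Let $\T_0$ be the direct sum of the matrices $\T$ of the isolated blocks. Let $\Pi'$ be the part of $\Pi$ joining different blocks. The whole system has
\[
\T=\T_0(1+\Pi'\T_0)^{-1}.
\]
Draw disjoint contours around the blocks. Let $B$ be the operator with kernel $\sqrt N(w_j\wedge\cdot\,)/s(z-j)$, for $z$ on the contour around the block of $j$. Cauchy's formula gives $\Pi'=B\Sigma B^T$, where $\Sigma$ is bounded and independent of $N$. Put $\mathbf t=B^T\T_0B$. By \eqref{e:T}, $\mathbf t$ is determined by the matrices $X$ of the isolated blocks, and
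\[
B^T\T B=\mathbf t(1+\Sigma\mathbf t)^{-1},\qquad(1+\Sigma\mathbf t)^{-1}=1-\Sigma B^T\T B.
\]
So whenever $B^T\T B$ is tight, a block may be replaced by another with the same limiting $X$.

Suppose first that all Cauchy variables are set to their parameter. By homogenization we may then replace the blocks by constant weights, for which $\|\T\|\le C$. Applying (F2) yields the following facts in the limit, with constants independent of $l$, $\iota$ and the types.

\vskip2pt\noindent\textbf{(H1)} Lemma \ref{l:ap}(a) and (b) hold for hybrids, also when some blocks carry their homogenized constant weight. In the latter case $\bar p(z)$ means $e^{-i\pi\bar z/2}P(\bar z)$. Normalized resolvent entries have tails $O(1/\tau)$. Lemma \ref{l:loc} applies on circles passing through gaps, where $X$ is holomorphic and tight.

\vskip2pt\noindent\textbf{(H2)} Given the other blocks, the mean over some blocks of a bounded holomorphic function of the resolvent is its value with those blocks homogenized.

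\vskip2pt
In particular, for type T alone and $\iota\to0$, the variable $m$ is Cauchy with parameter a positive multiple of $1/L_*$. Lemma \ref{l:xi} gives $\arg L_*=-\pi\xi(E)$. We take $\xi=\xi(E)$ in Model S. The two homogenized weights are
\[
L=e^{-i\pi\xi},\qquad L'=L_*/(c-E).
\]
They can be made arbitrarily close by the choice of $c$.

\subsection{Replacement}
The next lemma plays the role of moment matching in Lindeberg's method.

\begin{lemma}\label{l:unit}
Let $U$ be a random $d\times d$ unitary matrix and $U_0$ a contraction. Suppose that $\E q(U)=q(U_0)$ for all holomorphic polynomials $q$. Let $a_2$ be the second largest eigenvalue of $I-U_0U_0^*$. For every polynomial $\Phi$ in $U$ and $\bar U$, the mean $\E\Phi(U)$ is determined by $U_0$ up to an error $C_\Phi a_2$.
\end{lemma}

\begin{proof}
Multiplying by constant unitaries, we may assume that $U_0$ is diagonal, with increasing nonnegative entries. Put $u=U_{11}$, $V=U-\operatorname{diag}(u,1,\dots,1)$ and $\epsilon^2=\sum_{j\ge2}(1-\Re U_{jj})$. Then $\E\epsilon^2\le da_2$ and $V=O(\epsilon)$. Unitarity gives, up to $O(\epsilon^2)$ and for $j,k\ge2$,
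\[
u\bar u=1,\qquad\bar uV_{1j}=-\bar V_{j1},\qquad\bar uV_{j1}=-\bar V_{1j},\qquad V_{jk}=-\bar V_{kj}.
\]
Expand $\Phi$ to first order in $V$. These relations make every term holomorphic or antiholomorphic. Thus $\Phi=q_1+\bar q_2+O(\epsilon^2)$, where $q_1,q_2$ are holomorphic with bounded degrees and coefficients.
\end{proof}

\begin{proposition}\label{p:same}
In almost every quenched limit of Model T, $|L_*|^{1/2}p$ has, up to gauge, the law of $p$ in the limit of Model S with parameter $\xi(E)$.
\end{proposition}

\begin{proof}
Fix distinct nonreal points $\tau_1,\dots,\tau_d$ in the coordinate $t$, closed under conjugation. Define $p=e^{-i\pi z/2}P$ in the lower half-plane, and put
\[
\mathsf K_{ab}=\frac{p(\tau_b)\wedge p(\tau_a)}{\sin(\tau_a-\tau_b)}.
\]
After a fixed linear change of coordinates, $\mathsf K$ is real symmetric for real weights. These matrices determine $p$ up to gauge. It therefore suffices to compare $\E\Phi(U)$, where $U=(\mathsf K-i)(\mathsf K+i)^{-1}$ and $\Phi$ is a polynomial.

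Let $I$ be a dyadic arc of length $\delta$ whose blocks have type S. Change them to type T. By (H2) and the proof of Lemma \ref{l:unit}, the cost is at most
\[
C\,\E a_2(I)+C|L-L'|.
\]
Here $a_2(I)$ is computed with the weight $L$ on the blocks of $I$. The second term comes from the Schwarz lemma in that weight.

\vskip2pt\noindent\textbf{Step 1: The bound $\E a_2(I)\le C\delta$.} For $j$ in the blocks of $I$, let
\[
V_{aj}=N^{-1/2}\frac{P_j\wedge p(\tau_a)}{\sin(\tau_a-t_j)}.
\]
By \eqref{e:ward}, $\Im\mathsf K$ is a constant multiple of $VV^*$. So $I-UU^*$ is a constant multiple of $(\mathsf K+i)^{-1}VV^*(\mathsf K+i)^{-*}$.

Let $V_0$ be obtained by replacing $t_j$ with the midpoint $x$ of $I$. Then $\|V-V_0\|^2\le C\delta^2\|\mathsf K\|$. The matrix $V_0$ has rank at most two. Its $2\times2$ minors are $\pm\Omega_{ab}\Omega'_{jk}$, where
\[
\Omega_{ab}=\big(\cot(\tau_a-x)-\cot(\tau_b-x)\big)\mathsf K_{ab},\qquad
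\Omega'_{jk}=\pi^{-1}\sin(t_k-t_j)\,\mathcal R_{jk}.
\]
Since $\Omega=\mathsf D\mathsf K-\mathsf K\mathsf D^T$ with $\mathsf D$ bounded, $(\mathsf K+i)^{-1}\Omega(\mathsf K+i)^{-1}$ is bounded. The restriction of $\mathcal R$ to these blocks has norm at most $1/|\Im L|$. Hence the rank two matrix $\Omega'$ has norm $O(\delta)$.

The singular values of $(\mathsf K+i)^{-1}V_0$ therefore satisfy $\sigma_1\sigma_2\le C\delta$. Consequently
\begin{equation}\label{e:a2}
a_2(I)\le C\delta\min(1,\delta/\sigma_1^2)+C\min(1,\delta^2\|\mathsf K\|).
\end{equation}
By (H1), the last term has mean $O(\delta^2\log(4/\delta))$.

\vskip2pt\noindent\textbf{Step 2: A lower bound on $\sigma_1$.} Let $z_I$ be the point above $x$ at height $\delta$ in the coordinate $t$. On the middle of $I$, Lemma \ref{l:loc}(a) gives $P_j=M(j)P_j^*$, where $P^*$ belongs to the fully homogenized system.

As $\iota\to0$, $P^*$ tends in mean square over the sites to a constant matrix times $P^0$. This follows from the resolvent identity and $\|\mathcal R\|\le C$. Since $P^0(j)$ alternates between the two coordinate directions, we obtain
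\[
\sigma_1^2\gtrsim\delta e^{2Z(z_I,iN)}.
\]
By Lemma \ref{l:loc}(b), we may compute $Z$ here in the hybrid before homogenizing $I$.

\vskip2pt\noindent\textbf{Step 3: Cheap arcs.} We claim that for each $\e>0$ there is $q$ with the following property. Every dyadic arc $I_0$ of pure type S, at least $q$ generations above the blocks, has a dyadic subarc $I$ within $q$ generations such that $\E a_2(I)\le\e|I|$ for small $\iota$.

Fix large $A$ and $k$. Choose nested dyadic arcs $I_1\supset\dots\supset I_k$ near the middle of $I_0$, with very small successive ratios. Proposition \ref{p:root} for Model S and Lemma \ref{l:loc}(a) show that, with probability at least $1-1/k$,
\[
Z(z_{I_a},z_{I_b})>2A\quad\text{for all }a\ne b.
\]
On this event at most one $a$ has $Z(z_{I_a},iN)\le A$. So for some $a$ this inequality has probability at most $2/k$. Step 2 and \eqref{e:a2} prove the claim.

\vskip2pt\noindent\textbf{Step 4: Exhaustion.} Start with all blocks of type S. Change one cheap subarc to type T, split the remainder into dyadic arcs of generation $q$, and repeat in each of them. After $h$ rounds the part of type S has length at most $\pi(1-2^{-q})^h$. Choose $h$ to make this at most $\e$, take $l=qh$, and change the rest using Step 1.

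The total cost is at most $C\e+C2^l|L-L'|$. Now choose $c$ to make the second term at most $\e$, and let $\iota\to0$. Since $\e$ is arbitrary, the proposition follows.
\end{proof}

\section{The solvable model and proof of Theorem \ref{t:main}}\label{s:solv}

\begin{proposition}\label{p:solv}
In Model S, the rescaled levels and the rescaled zeros of $m$ converge jointly to $\mathbb A_\xi$.
\end{proposition}

\begin{proof}
On $\PP^{n-1}$, the sums of $|f(x_j)|^2/|\Delta'(x_j)|$ over odd and over even nodes are equal. Use them as the squared norm. Put $\theta_j=\sgn\Delta'(x_j)\,v_j$. Let $\Phi_o,\Phi_e$ be the unitaries that multiply the odd, respectively even, values by $e^{2i\theta_j}$. Define $A_o,A_e$ in the same way with $e^{2it_j}$.

The system is singular exactly when $f(x_j)=e^{2i\theta_j}g(x_j)$ has a nonzero solution in $\PP^{n-1}$. This means that $W=\Phi_e^{-1}\Phi_o$ has eigenvalue $1$. A shift multiplies $W$ by $e^{\pm4i\zeta}$. So the levels are the eigenangles of $W$, divided by $\mp4$.

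Next, $m=0$ exactly when a real solution has $P+iQ=0$ at $u=i$. Dividing by $u-i$ replaces $\theta_j$ by $\theta_j-t_j$. So the zeros of $m$ correspond in the same way to $W'=\Phi_e^{-1}A_eA_o^{-1}\Phi_o$.

The operators $A_o$ and $A_e$ agree on a hyperplane. Put $A=A_o$. Then $A_e=A\Theta$, where $\Theta$ is a complex reflection. Condition on the total angular length of the odd gaps, which fixes the conjugacy class of $\Theta$. Note that $W'$ is conjugate to $\Theta W$. With $\Theta'=\Phi_o^{-1}\Theta\Phi_o$ and $\Theta''=A\Theta'A^{-1}$, we have the equivalent relations
\begin{equation}\label{e:dual}
W^{-1}(A\Theta)W=A\Theta',\qquad A(\Theta W)A^{-1}=W\Theta''.
\end{equation}

Now give $A,W$ Haar measure, and give $\Theta,\Theta'$ the uniform measure on this conjugacy class. Consider
\[
\e^{1-n^2}\,1\{\|A\Theta W-WA\Theta'\|_{HS}\le\e\}\,dA\,dW\,d\Theta\,d\Theta'.
\]
We compute its vague limit as $\e\to0$ on the open set where the spectra $a$ of $A$ and $b$ of $A\Theta$ consist of $2n$ distinct points. Let $\mathsf V$ denote the modulus of the Vandermonde determinant. There are three ingredients.
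\begin{enumerate}[(i)]
\item By Weyl's formula, $a$ has density proportional to $\mathsf V(a)^2$.
\item Given $A$, the spectra $b$ of $A\Theta$ and $b'$ of $A\Theta'$ are independent. Each has density proportional to $\mathsf V(b)/\mathsf V(a)$ on the interlacing configurations with the prescribed determinant; see \cite{FR}.
\item Linearize conjugation at $A\Theta$. The Haar measure of the admissible $W$, integrated over $b'$, is asymptotic to a constant times $\e^{n^2-1}\mathsf V(b)^{-2}$.
\end{enumerate}
The Vandermonde factors cancel, so $(a,b)$ is uniform in the limit. Given $(A,\Theta)$, invariance under the centralizers of $A$ and $A\Theta$ shows that $\Theta'=\Phi_o^{-1}\Theta\Phi_o$ and $W=\Phi_e^{-1}\Phi_o$, with independent uniform $\Phi_o,\Phi_e$. So the limit is a multiple of the law of Model S.

Use instead the second relation in \eqref{e:dual}, and note that $d\Theta'=d\Theta''$. The same computation applies on the open set where $W$ and $\Theta W$ have $2n$ distinct eigenvalues. It gives a limit of the same total mass, under which these eigenvalues are uniform.

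Model S gives full measure to this second open set. Indeed, its complement is the zero set of an analytic function of the phases, which is nonzero when $\Phi_e=I$ and $\Phi_o$ has simple spectrum. The two limits agree where both are defined and have equal mass. So they coincide.

Thus the eigenangles of $W$ and $W'$ are uniform among interlacing configurations in which the two families of gaps have prescribed total lengths. The proportions tend to $\xi$ and $1-\xi$. Locally, uniform points of simplices converge to independent exponentials.

Finally, $m$ increases with the shift, so it is negative from each level to the next zero. It is Cauchy with a parameter tending to a positive multiple of $e^{i\pi\xi}$, so $\P(m<0)\to\xi$. This identifies the limit as $\mathbb A_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take any subsequence of $n_*$, and pass to a further one along which the limits above exist. By Propositions \ref{p:same} and \ref{p:uniq}, almost every quenched limit of $(p,\M)$ agrees with that of Model S with parameter $\xi(E)$, up to a constant factor in $p$. This factor does not affect the spectra. Lemma \ref{l:spec} and Proposition \ref{p:solv} show that the quenched limit of $\mathbb L_{n,E}$ is $\mathbb A_{\xi(E)}$. Therefore
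\[
\frac1{\log n_*}\sum_{n\le n_*}\frac1n\int_J\mathrm d(\mathbb L_{n,E},\mathbb A_{\xi(E)})\,dE\to0.
\]
A nonnegative sequence with logarithmic mean zero tends to zero along a set of logarithmic density one. A diagonal argument over $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
Under $\mathbb A_\xi$, the spacings of the first process are independent sums of two exponentials with means $\xi$ and $1-\xi$. This gives the spacing density and the pair correlation $1-e^{-|s|/(\xi(1-\xi))}$. Integrating the latter gives the stated variance.

The vectors $\sqrt2\,\Pi\delta_{2j}$ form an orthonormal basis. In this basis $\Pi v\Pi$ is the sum of $\operatorname{diag}(v_{2j}/2)$ and an independent Hermitian matrix. For such matrices, the $k$th factorial moment of the number of eigenvalues in an interval $I$ is at most $(Cn|I|)^k$; see \cite{GV}. Hence the variances converge as well.
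\end{proof}

\end{document}
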